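# Asymptotically Optimal Fixed-Budget Nested Simulation: The Exact Minimax Constant for Loss Probabilities and Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *nested simulation* of the probability that a conditional expectation exceeds a threshold, such as the probability of a large portfolio loss. A decision maker generates scenarios and adaptively divides a budget of $T$ noisy evaluations among them. The best known strategies reach root mean squared error $\epsilon$ with $O(\epsilon^{-2}\log^2(1/\epsilon))$ evaluations. To our knowledge, it has been open whether the logarithm is necessary. We show that it is, and we determine the leading constant. If the noise is sub-Gaussian and the standardized conditional mean has an $s$-Hölder density with value $f_0$ at the threshold, the minimax error is
$$(1+o(1))\,\frac{b\,f_0}{2(1+s)}\,\frac{\log T}{\sqrt T},\qquad b=1.3069\ldots$$
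The lower bound also identifies the optimal allocation: a scenario should be abandoned when its $z$-statistic reaches $\pm b$. We construct *Root-Boundary* (RB) strategies that attain the constant, even when the noise distributions and variances are unknown and depend on the scenario. Finally, we obtain the exact constant for quantiles under Gaussian noise.

## 1 Introduction

In risk measurement, the loss of a portfolio in a future scenario is a conditional expectation that must itself be simulated. Estimating the probability of a large loss is therefore an adaptive experiment. In each round, the decision maker either opens a new scenario or refines an old one. Equivalently, the task is to estimate the fraction of arms with a positive mean in a bandit with infinitely many arms.

The budget sufficient for root mean squared error (RMSE) $\epsilon$ has been reduced from order $\epsilon^{-3}$ (Gordy & Juneja, 2010) to about $\epsilon^{-5/2}$ (Broadie et al., 2011), and then to $\epsilon^{-2}\log^2(1/\epsilon)$ (Giles & Haji-Ali, 2019). Without nesting, order $\epsilon^{-2}$ suffices. We ask whether an adaptive strategy can remove the remaining logarithm and, if not, which strategy is best.

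Our approach comes from Kato, Imaizumi, Ishihara, and Kitagawa (2023), who study best arm identification with contextual information. They perturb a null model in a least favorable direction. To second order, the information collected by any adaptive strategy is then governed by variances and by the sample allocation. They read a target allocation off the resulting lower bound and pair it with an inverse probability weighted estimator whose variance matches. They do not consider nested simulation.

We treat a scenario as a context that is seen only through its outcomes, and we perturb the distribution of that context. The least favorable direction is $1/\theta$, where $\theta$ is the standardized conditional mean. In this direction, a scenario that has received $t$ draws has a squared score of at most about $t/(bf_0)^2$. Equality requires its $z$-statistic to be $\pm b$. This inequality gives both the lower bound and the sampling rule.

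Our contributions are: (i) a lower bound for all adaptive strategies, which proves that the rate of Giles and Haji-Ali is optimal; (ii) a target allocation in closed form; (iii) strategies that attain the leading constant, with no Gaussian assumption or knowledge of the variances; and (iv) the exact constant for quantiles under Gaussian noise.

**Organization.** Section 2 states the problem, and Section 3 gives the lower bound. Section 4 defines the strategies, and Section 5 shows their optimality. Section 6 treats quantiles and related work. Proofs are in the appendices.

## 2 Problem Setting

Scenarios $X_1,X_2,\dots$ are i.i.d. Given $X_i=x$, scenario $i$ produces i.i.d. outcomes with mean $\mu(x)$ and standard deviation $\sigma(x)$, independently of other scenarios. We call the joint law $P$ a *nested model*. After subtracting the threshold from all outcomes, the quantity of interest is
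$$p(P)=\mathbb P_P(\mu(X)>0).$$

A *strategy* $\pi$ consists of a sampling rule and an estimation rule. In each round, the sampling rule chooses an old or new scenario and observes one more outcome from it. The estimation rule returns $\widehat p$ at the end. Both rules may use past outcomes and auxiliary randomness. Scenarios are black boxes, so the value of $X_i$ is not used. The error is
$$r_T(\pi)(P)=\big(\mathbb E_P[(\widehat p-p(P))^2]\big)^{1/2}.$$

Our strategies never use more than $T$ draws. Our lower bound also covers strategies whose number of draws $N$ is any bounded stopping time with $\mathbb E_P[N]\le T$ for all models in the class.

**Notation.** Let $\theta(x)=\mu(x)/\sigma(x)$. Let $\zeta$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Define
$$D(z)=e^{-z^2/2}\int_0^z e^{y^2/2}dy,\qquad \psi(z)=e^{z^2/2}-z\int_0^z e^{y^2/2}dy .$$
The function $\psi$ is even, with $\psi(0)=1$ and $\psi''=-e^{z^2/2}$. It therefore has a unique positive zero $b=1.3069\ldots$. Since $D'=1-zD=e^{-z^2/2}\psi$,
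$$\max_z|D(z)|=D(b)=1/b. \tag{1}$$
Write $\psi_+=\max(\psi,0)$, $J=-\psi'(b)=1.797\ldots$, and $\mathcal LF=F''-zF'+F$. Direct calculation gives
$$\mathcal L\psi=0,\qquad \mathcal L\psi_+=J(\delta_b+\delta_{-b}),\qquad \int\psi_+=J. \tag{2}$$
The second identity holds in the sense of distributions. The third follows from it because integration by parts gives $\int\mathcal LF=2\int F$.

## 3 Lower Bounds for the Worst-case Error

### 3.1 Recap: Known Rates

Giles and Haji-Ali (2019) combine multilevel Monte Carlo with adaptive inner sample sizes. They assume that $|\theta(X)|$ has a bounded density near zero and that a normalized moment of order above two is bounded. Their bound corresponds to an error of order $\log T/\sqrt T$. The elementary lower bound, which holds even if each $\mu(X_i)$ is observed exactly, is of order $1/\sqrt T$.

### 3.2 Regular Nested Models

**Definition 3.1 (Regular nested models).** Fix $s\in(0,1]$, positive constants $H,f_0,\sigma_-$, and $\nu\ge2\sigma_-$. The class $\mathcal P^*$ consists of the models with the following properties.

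- **(i) Smooth density.** $\theta(X)$ has a density $f$ with $|f(u)-f(v)|\le H|u-v|^s$ for all $u,v$.
- **(ii) Density at the threshold.** $f(0)=f_0$.
- **(iii) Nondegenerate variances.** $\sigma(x)\ge\sigma_-$ for all $x$.
- **(iv) Sub-Gaussian noise.** $\mathbb E[\exp((Y-\mu(x))^2/\nu^2)\mid X=x]\le2$ for all $x$.

We assume that some density $f_*$ has $f_*(0)=f_0$ and Hölder constant $H_*<H$. This holds when $H$ is large enough. Densities satisfying (i) are bounded by a constant depending only on $s$ and $H$.

The variances enter through $f_0$. For example, if $\sigma(X)$ is independent of $\mu(X)$, and $\mu(X)$ has a continuous density $f_\mu$, then $f_0=\mathbb E[\sigma(X)]f_\mu(0)$.

### 3.3 Asymptotic Lower Bounds

Consider outcomes $\mathcal N(\theta,1)$, and perturb the density $f$ in a direction $g$. A scenario with $t$ outcomes whose sum is $S$ has score
$$G(t,S)=\frac{\int g(\theta)e^{\theta S-t\theta^2/2}d\theta}{\int f(\theta)e^{\theta S-t\theta^2/2}d\theta}. \tag{3}$$

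**Lemma 3.2 (Information per draw).** For all $\varepsilon,r_0>0$, there is $r\in(0,r_0)$ with the following property. Suppose that $f\ge f_->0$ on $[-r_0,r_0]$, that $g$ is bounded and odd, and that $0\le g(\theta)\le\mathbb 1[\theta\le r]/\theta$ for $\theta>0$. Then, for all $t\ge1$ and $S\in\mathbb R$,
$$|G(t,S)|\le(1+\varepsilon)\frac{\sqrt t}{b f_-}.$$

The bound does not deteriorate when $g$ follows $1/\theta$ down to a very small scale $h$. The effect of $g$ on $p$, however, grows like $\log(1/h)$. This yields our lower bound.

**Theorem 3.3.** Every sequence of strategies satisfies
$$\liminf_{T\to\infty}\ \sup_{P\in\mathcal P^*}\frac{\sqrt T}{\log T}\,r_T(\pi)(P)\ \ge\ \frac{bf_0}{2(1+s)} .$$
This remains true if the outcomes are known to be Gaussian with a known common variance.

Both results are proved in Appendix B. The hard models satisfy the assumptions recalled in Section 3.1, so the logarithm cannot be removed under those assumptions either.

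## 4 The Root-Boundary Strategies

### 4.1 Target Allocation Ratio

The proof of Lemma 3.2 shows that the relevant scores are close to $\sqrt t\,D(S/\sqrt t)/f_0$. By (1), a scenario yields the largest information per draw if it ends at $|S|=b\sqrt t$. We define the *target allocation ratio*
$$w^*(t,z)=\psi_+(z)/\sqrt t .$$
Under the first strategy below, this is the probability that a scenario is still being sampled at time $t$, given that its $z$-statistic at that time is $z$.

Both strategies process scenarios one at a time. Each scenario receives at most $n=\lceil T^{1/(1+s)}\rceil$ draws and returns a number $\xi$. We open a new scenario whenever at least $n$ draws remain. The estimate $\widehat p$ is the average of the returned numbers, projected onto $[0,1]$.

### 4.2 The RB-Sum Strategy

Suppose first that outcomes are Gaussian with known variances, and standardize them to have variance one. Interpolate their partial sums by independent Brownian bridges. This gives a Brownian motion $(S_t)_{t\ge0}$ with drift $\theta$.

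After the first draw, continue with probability $\psi_+(S_1)$, and otherwise set $\tau=1$. If we continue, set
$$\tau=n\wedge\inf\{t\ge1:|S_t|\ge b\sqrt t\}.$$
The scenario uses $\lceil\tau\rceil$ draws and returns
$$\xi=k_0(S_1)+\frac{S_\tau-S_1}{2J},\qquad k_0(z)=\frac1J\int_{-\infty}^z\psi_+ . \tag{4}$$
Apart from the first draw, the estimator simply adds up the outcomes until the boundary is reached.

### 4.3 The RB-IPW Strategy

For general noise, we smooth the boundary and use inverse probability weighting (IPW). Call a pair $(w,k)$ of smooth functions *admissible* if the following conditions hold.

- $w$ is even and nonincreasing on $[0,\infty)$, with $0<w\le1$ and $\mathcal Lw>0$. For large $|z|$, it is a constant multiple of $1/(4+z^2)$.
- $k(z)=0$ for large negative $z$, and $k(z)=1$ for large positive $z$.

For such a pair, define
$$\Gamma(w,k)=\frac12\left(\int w\right)\left(\int\frac{(k''-zk')^2}{\mathcal Lw}\right).$$

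**Lemma 4.1.** For every $\varepsilon>0$, there is an admissible pair with $\Gamma(w,k)\le b^2/4+\varepsilon$.

Appendix D gives an explicit construction. Set
$$B=(\log T)^{0.6},\qquad \gamma=(\log T)^{-0.1},\qquad n_0=\lceil(\log T)^{1.5}\rceil .$$
Let $Y_1,Y_2,\dots$ be the outcomes of a scenario, clipped to $[-B,B]$, and let
$$Z_t=\frac{\sum_{i\le t}Y_i}{V_t},\qquad V_t^2=\sum_{i\le t}(Y_i^2+\gamma).$$
Write $Z_t^{(i)}$ for the same statistic with outcome $i$ left out. Define
$$W_t=\sqrt{\frac{n_0}{t}}\,w(Z_t),\qquad \overline W_t=\sqrt{\frac{n_0}{t-1}}\;\frac1t\sum_{i\le t}w(Z_t^{(i)}),\qquad \Delta_t=k(Z_t)-\frac1t\sum_{i\le t}k(Z_t^{(i)}).$$
Appendix E shows that, for large $T$, $\overline W_t>W_t$ for every $t>n_0$ and every sample.

> **Algorithm 1: RB-IPW strategy, one scenario.**
>
> **Stage 1.** Draw $n_0$ outcomes. With probability $1-W_{n_0}$, stop and return $\xi=k(Z_{n_0})$.
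>
> **Stage 2.** For $t=n_0+1,\dots,n$, draw one more outcome. With probability $1-W_t/\overline W_t$, stop and return
> $$\xi=k(Z_{n_0})+\frac{\Delta_t}{\overline W_t-W_t}.$$
> **End.** If the scenario has not been stopped, return
> $$\xi=k(Z_{n_0})+\frac{\mathbb 1[Z_n>0]-k(Z_n)}{W_n}.$$

The only parameter of $\mathcal P^*$ that this strategy uses is $s$.

## 5 Asymptotic Minimax Optimality of the Root-Boundary Strategies

### 5.1 Upper Bounds

**Theorem 5.1 (Gaussian outcomes).** For Gaussian outcomes with known variances, uniformly over densities $f$ satisfying condition (i),
$$r_T(\pi^{\mathrm{Sum}})(P)\le\left(\frac{bf(0)}{2(1+s)}+o(1)\right)\frac{\log T}{\sqrt T}.$$

**Theorem 5.2 (Unknown noise distributions).** For every admissible pair, uniformly over $P\in\mathcal P^*$,
$$r_T(\pi^{\mathrm{IPW}})(P)\le\left(\frac{f_0\sqrt{\Gamma(w,k)}}{1+s}+o(1)\right)\frac{\log T}{\sqrt T}.$$

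The proofs are in Appendices C and E.

### 5.2 Asymptotic Minimax Optimality

Combining Theorem 3.3, Lemma 4.1, and Theorem 5.2 gives the main result.

**Corollary 5.3.**
$$\lim_{T\to\infty}\ \frac{\sqrt T}{\log T}\ \inf_\pi\sup_{P\in\mathcal P^*}r_T(\pi)(P)=\frac{bf_0}{2(1+s)} .$$
Equivalently, the smallest budget that guarantees RMSE $\epsilon$ is
$$(1+o(1))\left(\frac{bf_0}{1+s}\right)^2\frac{\log^2(1/\epsilon)}{\epsilon^2}.$$

The lower bound already holds for known Gaussian noise. Hence not knowing the noise distributions has no first-order cost.

## 6 Discussion and Related Work

### 6.1 On the Asymptotic Optimality for Quantiles

The value-at-risk is a quantile of $\mu(X)$. Let the outcomes be Gaussian with a known common variance $\sigma^2$, and fix $\alpha\in(0,1)$ and $\underline f>0$. Let $\mathcal Q$ contain the densities $f$ of $\mu(X)$ that satisfy the Hölder bound in (i) and have a point $q(f)\in[-1,1]$ with
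$$\int_{q(f)}^\infty f=\alpha,\qquad f(q(f))\ge\underline f .$$
Assume that some $f_*\in\mathcal Q$ has $q(f_*)=0$, $f_*(0)>\underline f$, and Hölder constant below $H$.

**Theorem 6.1.** The minimax RMSE for estimating $q(f)$ over $\mathcal Q$ is
$$(1+o(1))\frac{b\,\sigma}{2(1+s)}\frac{\log T}{\sqrt T}.$$

The constant depends on neither $\alpha$ nor the density at the quantile. The proof is in Appendix F.

For comparison, Crépey et al. (2024) obtain the budget $O(\epsilon^{-2}\log^{5/2}(1/\epsilon))$ by stochastic approximation, under more general noise. Wang et al. (2022) report the rate $\epsilon^{-5/2}$ for the median of an infinite-armed Gaussian bandit under local regularity conditions. Theorem 6.1 shows that $\epsilon^{-5/2}$ is not the minimax rate on the class $\mathcal Q$.

### 6.2 Related Work

The number $b$ is classical. It is the critical square-root boundary for the $1/2$-moment of a Brownian exit time (Breiman, 1967; Shepp, 1967). It is also the best constant in $\mathbb E|S_\tau|\le b\,\mathbb E\sqrt\tau$ for driftless Brownian motion (Davis, 1976), where $\psi$ appears as well. We are not aware of an earlier use of it as a minimax constant in simulation.

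Broadie et al. (2011) introduced sequential allocation for this problem, using a constant boundary for the partial sums. Lee and Valiant (2021) estimate the fraction of positive coins when all biases are separated from the threshold. They also use a stopping rule for each coin and reduce adaptive lower bounds to a single coin.

Estimating a telescoping sum by one inversely weighted term follows Rhee and Glynn (2015). Realizing prescribed probabilities through reverse-time martingales follows Łatuszyński et al. (2011).

### 6.3 Scope

The results are asymptotic, and our remainder terms vanish slowly. We make no claim about moderate budgets. We count outcome draws only, and not arithmetic or auxiliary randomization. Theorem 5.2 assumes lighter tails than Giles and Haji-Ali (2019) do. Methods that exploit structure in $x\mapsto\mu(x)$, such as regression (Broadie et al., 2015), lie outside the black-box model.

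## 7 Conclusion

We determined the minimax error of black-box nested simulation for loss probabilities, including its leading constant. A least favorable perturbation of the scenario distribution shows that the squared logarithm in the budget is unavoidable. The equality case of the same bound gives a square-root stopping boundary, and strategies based on this boundary attain the constant.

## Appendix A Preliminaries

**Proposition A.1 (van Trees inequality with the squared-cosine prior; Gill & Levit, 1995).** Let $(P_\eta)_{|\eta|\le\eta_0}$ have positive densities that are continuously differentiable in $\eta$. Suppose that the scores have mean zero and variance at most $I$. If $q$ is continuously differentiable with $q'\ge\Lambda>0$, then every estimator $\widehat q$ satisfies
$$\sup_\eta\mathbb E_\eta[(\widehat q-q(\eta))^2]\ge\frac{\Lambda^2}{I+10/\eta_0^2}.$$

**Proposition A.2 (Nonuniform Berry–Esseen bound; Nagaev, 1965).** Let $U_1,\dots,U_n$ be i.i.d. with mean zero and variance one. For an absolute constant $C$ and all $u$,
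$$\Big|\mathbb P\Big(n^{-1/2}\sum_iU_i\le u\Big)-\Phi(u)\Big|\le\frac{C\,\mathbb E|U_1|^3}{\sqrt n\,(1+|u|^3)}.$$

**Lemma A.3 (From one scenario to a fixed budget).** Suppose that each scenario uses between $1$ and $n$ draws, with mean $\bar c$. Suppose that it returns $\xi$ with $\mathbb E\xi\in[0,1]$ and variance $v$. Then the procedure of Section 4.1 satisfies
$$r_T(\pi)(P)\le(1+o(1))\sqrt{v\bar c/T}+|\mathbb E\xi-p(P)|+o(1/T),$$
where the remainders depend only on $T$ and $s$.

*Proof.* Let $M$ be the number of scenarios processed. It is a bounded stopping time for the i.i.d. pairs of costs and returned values. Wald's identities give $\mathbb EM\le T/\bar c$ and
$$\mathbb E\Big[\Big(\sum_{i\le M}(\xi_i-\mathbb E\xi)\Big)^2\Big]=v\,\mathbb EM\le vT/\bar c .$$
Let $\varepsilon=1/\log T$ and $m=\lfloor(1-2\varepsilon)T/\bar c\rfloor$. For large $T$, we have $n\le\varepsilon T$. If $M\le m$, the total cost of the first $m$ scenarios exceeds its mean by at least $\varepsilon T$. That total has variance at most $nT$, so Bernstein's inequality gives $\mathbb P(M\le m)\le e^{-\varepsilon^2T/(3n)}$.

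Projection onto $[0,1]$ does not increase the distance to $\mathbb E\xi$, and it bounds that distance by one. Hence
$$\mathbb E[(\widehat p-\mathbb E\xi)^2]\le\frac{v\bar c}{(1-2\varepsilon)^2T}+e^{-\varepsilon^2T/(3n)}.$$
Since $T/n$ grows polynomially in $T$, the claim follows. ∎

## Appendix B Proof of the Asymptotic Lower Bound

### B.1 Proof of Lemma 3.2

Replacing $f$ by its reflection if necessary, assume $S\ge0$. Let $m=S/t$, and let $\varphi_t$ be the $\mathcal N(0,1/t)$ density. Since $g$ is odd,
$$G(t,S)=\frac{\int_0^r g(\theta)\,[\varphi_t(\theta-m)-\varphi_t(\theta+m)]\,d\theta}{\int f(\theta)\varphi_t(\theta-m)\,d\theta}. \tag{5}$$
The bracket is nonnegative. Moreover,
$$\int_0^\infty\frac{\varphi(y-z)-\varphi(y+z)}{y}\,dy=e^{-z^2/2}\int_0^\infty\frac{2\sinh(yz)}{y}\varphi(y)\,dy=D(z),$$
because the last integral vanishes at $z=0$ and has derivative $e^{z^2/2}$. Therefore the numerator of (5) lies between $0$ and $\sqrt t\,D(\sqrt t\,m)\le\sqrt t/b$.

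Choose $t_1$ with $\mathbb P(|\zeta|\le r_0\sqrt{t_1}/2)\ge1/(1+\varepsilon)$. We distinguish three cases.

*Case 1: $m\le r_0/2$ and $t\ge t_1$.* The denominator of (5) is at least $f_-/(1+\varepsilon)$, which gives the claim.

*Case 2: $m\le r_0/2$ and $t<t_1$.* The bracket is at most $2\theta\sup|\varphi_t'|\le\theta t_1$. The numerator is thus at most $rt_1$. The denominator is at least $f_-\mathbb P(|\zeta|\le r_0/2)$.

*Case 3: $m>r_0/2$.* We use (3). Its numerator is at most
$$\int_0^r\frac{2\sinh(\theta S)}{\theta}d\theta\le2rSe^{rS}.$$
For $\theta\in[r_0/4,r_0/2]$, we have $t\theta\le S$, so $\theta S-t\theta^2/2\ge r_0S/8$. The denominator is therefore at least $f_-(r_0/4)e^{r_0S/8}$. If $r\le r_0/16$, then
$$G(t,S)\le\frac{8rSe^{-r_0S/16}}{f_-r_0}\le\frac{48r}{f_-r_0^2}.$$

For $r$ small enough, depending only on $\varepsilon$ and $r_0$, Cases 2 and 3 give $G\le1/(bf_-)$. Since $t\ge1$, this completes the proof. ∎

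### B.2 Proof of Theorem 3.3

Take Gaussian outcomes with standard deviation $\sigma_-$. They satisfy (iii) and (iv) because $\nu\ge2\sigma_-$. Divide the outcomes by $\sigma_-$.

**Step 1: the parametric submodel.** Fix $\varepsilon\in(0,1/4)$. Choose $r_0$ such that $f_*\ge(1-\varepsilon)f_0$ on $[-r_0,r_0]$, and take $r$ from Lemma 3.2. Define $h$ by $h^{1+s}=\log T/\sqrt T$, and let
$$g(\theta)=\operatorname{sign}(\theta)\min\left\{\frac{|\theta|}{h^2},\Big(\frac1{|\theta|}-\frac1r\Big)_+\right\},\qquad g(0)=0 .$$
For large $T$, we have $2h\le r$. Then $|g|\le1/h$. The second branch is active only where $|\theta|\ge h/2$, so $g$ is $4/h^2$-Lipschitz. Its $s$-Hölder constant is therefore at most $4h^{-1-s}$.

Set $\eta_0=(H-H_*)h^{1+s}/4$ and $f_\eta=f_*+\eta g$ for $|\eta|\le\eta_0$. The perturbation is odd, is supported in $[-r,r]$, and is uniformly $O(h^s)$. For large $T$, each $f_\eta$ is thus a density satisfying (i) and (ii), with $f_\eta\ge(1-2\varepsilon)f_0$ on $[-r_0,r_0]$. The target is affine in $\eta$, with slope
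$$\Lambda=\int_0^rg=\log(1/h)+O(1)=(1+o(1))\frac{\log T}{2(1+s)}.$$

**Step 2: the information of an adaptive strategy.** Let $m_\eta(t,S)$ be the denominator of (3) with $f=f_\eta$. Then $G_\eta=\partial_\eta\log m_\eta$ is the ratio (3), and $G_\eta(0,0)=0$.

If the strategy selects a scenario in state $(t,S)$, the next outcome has conditional density
$$\varphi(y)\,\frac{m_\eta(t+1,S+y)}{m_\eta(t,S)}.$$
The score of this outcome is $G_\eta(t+1,S+y)-G_\eta(t,S)$, and it has conditional mean zero. The choices of the strategy contribute factors that do not depend on $\eta$. The Fisher information $I(\eta)$ is therefore the expected sum of the squared score increments.

Group the increments by scenario. A scenario is chosen before its outcome is seen, so the increments of each scenario form a bounded martingale. Its final value is $G_\eta(N_i,S_i)$, where $(N_i,S_i)$ is the final state of scenario $i$. Orthogonality of martingale increments and Lemma 3.2 give
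$$I(\eta)=\sum_i\mathbb E_\eta[G_\eta(N_i,S_i)^2]\le\left(\frac{1+\varepsilon}{1-2\varepsilon}\right)^2\frac{\mathbb E_\eta[\sum_iN_i]}{b^2f_0^2}\le\left(\frac{1+\varepsilon}{1-2\varepsilon}\right)^2\frac{T}{b^2f_0^2}. \tag{6}$$

**Step 3: the worst-case error.** We have $\eta_0^{-2}=O(T/\log^2T)=o(T)$. Proposition A.1 and (6) give
$$\sup_{P\in\mathcal P^*}r_T(\pi)(P)\ge(1+o(1))\frac{1-2\varepsilon}{1+\varepsilon}\,\frac{bf_0\Lambda}{\sqrt T}.$$
Let $T\to\infty$ and then $\varepsilon\to0$. ∎

## Appendix C Proof of Theorem 5.1

**Step 1: the allocation.** We claim that, for every $\theta$ and $1\le t<n$,
$$\mathbb P_\theta(\tau>t\mid S_t)=w^*(t,S_t/\sqrt t). \tag{7}$$
Given $S_t$, the path on $[0,t]$ is a Brownian bridge whose law does not depend on $\theta$. Hence $U_v=S_{te^{-v}}/\sqrt{te^{-v}}$, for $0\le v\le\log t$, is an Ornstein–Uhlenbeck process started at $z=S_t/\sqrt t$. Its generator is $F\mapsto(F''-zF')/2$.

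Suppose that $|z|<b$. Since $\mathcal L\psi=0$, the process $e^{v/2}\psi(U_v)$, stopped on leaving $(-b,b)$, is a bounded martingale. Since $\psi(\pm b)=0$,
$$\psi(z)=\sqrt t\ \mathbb E\big[\psi(S_1)\,\mathbb 1[\text{no exit during }[1,t]]\mid S_t\big]=\sqrt t\ \mathbb P_\theta(\tau>t\mid S_t).$$
If $|z|\ge b$, both sides of (7) are zero.

**Step 2: the bias.** Optional stopping and (7) give
$$\frac{\mathbb E_\theta[S_\tau-S_1]}{2J}=\frac{\theta\,\mathbb E_\theta[\tau-1]}{2J}=\int_1^n\frac{\theta}{2\sqrt t}\,\frac{\mathbb E\psi_+(\theta\sqrt t+\zeta)}{J}\,dt .$$
The integrand is the derivative in $t$ of $\mathbb Ek_0(\theta\sqrt t+\zeta)$. Therefore
$$\mathbb E_\theta\xi=\mathbb Ek_0(\theta\sqrt n+\zeta)\in[0,1].$$
The function $\beta(u)=\mathbb Ek_0(u+\zeta)-\mathbb 1[u>0]$ is odd away from zero and has Gaussian tails. Thus
$$|\mathbb E\xi-p|=\Big|\int\beta(\theta\sqrt n)\,(f(\theta)-f(0))\,d\theta\Big|=O(n^{-(1+s)/2})=O(T^{-1/2}). \tag{8}$$

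**Step 3: cost and variance.** By (7), the substitution $u=\theta\sqrt t$, and (2),
$$\mathbb E\tau=1+\int_1^n\frac1t\int f(u/\sqrt t)\,\mathbb E\psi_+(u+\zeta)\,du\,dt=Jf(0)\log n+O(1),$$
because the inner integral is $Jf(0)+O(t^{-s/2})$.

We always have $|S_\tau-S_1|\le b\sqrt\tau+b$. Hence $\sqrt v\le b\sqrt{\mathbb E\tau}/(2J)+O(1)$, while $\bar c\le\mathbb E\tau+1$. It follows that
$$\sqrt{v\bar c}\le\frac{bf(0)}2\log n+O(\sqrt{\log n}).$$
Lemma A.3 completes the proof. ∎

## Appendix D Proof of Lemma 4.1

**Step 1: the function $w$.** Let $\kappa_\delta$ be a smooth, even probability density supported in $[-\delta,\delta]$ and nonincreasing on $[0,\infty)$. Set
$$w_0=\psi_+*\kappa_\delta,\qquad w_1(z)=\frac1{4+z^2},\qquad w=\frac{w_0+\sqrt\delta\,w_1}{2}.$$
A convolution of symmetric unimodal functions is symmetric unimodal. For $\delta<1$, $w$ therefore has all the required properties except possibly $\mathcal Lw>0$. By (2),
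$$\mathcal Lw_0(z)=J\kappa_\delta(z-b)+J\kappa_\delta(z+b)-\int y\,\psi_+'(z-y)\kappa_\delta(y)\,dy .$$
The last term is at most $J\delta$ in absolute value and vanishes for $|z|>b+\delta$. Also, $w_1''\ge-w_1/2$ and $-zw_1'\ge0$, so $\mathcal Lw_1\ge w_1/2$. Hence $\mathcal Lw>0$ for small $\delta$.

Since $\mathcal Lw_1$ is integrable, every bounded, continuous, even function $F$ satisfies
$$\int F\,\mathcal Lw\to JF(b)\qquad(\delta\to0). \tag{9}$$

**Step 2: the function $k$.** Fix a smooth, odd, compactly supported function $\chi$ with $\chi(b)=1$. Let $c=1/\int\chi D\,\mathcal Lw$, which tends to $b/J$ by (1) and (9). Define $k(-\infty)=0$ and
$$k'(z)=c\,e^{z^2/2}\int_z^\infty\chi(y)\,\mathcal Lw(y)\,e^{-y^2/2}dy .$$
The integrand is odd and compactly supported, so $k'$ is even and compactly supported. Fubini's theorem gives
$$\int k'=2c\int_0^\infty\chi D\,\mathcal Lw=1 .$$
Thus $(w,k)$ is admissible, and $k''-zk'=-c\chi\,\mathcal Lw$. Using $\int w=\frac12\int\mathcal Lw$ and (9),
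$$\Gamma(w,k)=\frac{c^2}4\Big(\int\mathcal Lw\Big)\Big(\int\chi^2\mathcal Lw\Big)\to\frac{b^2}{4J^2}\cdot J\cdot J=\frac{b^2}4 .\qquad∎$$

## Appendix E Proof of Theorem 5.2

Constants in this appendix depend only on $(w,k)$ and the parameters of $\mathcal P^*$. We regard all $n$ outcomes of a scenario as defined, whether or not they are drawn.

### Step 1: a deterministic expansion

Fix $t>n_0$. Let $y_i=Y_i/V_t$, $v_i=(Y_i^2+\gamma)/V_t^2$, and $a_t=\sum_{i\le t}y_i^2\in[0,1]$. Then
$$\sum_iy_i=Z_t,\qquad\sum_iv_i=1,\qquad y_i^2\le v_i\le\rho^2:=\frac{B^2+\gamma}{\gamma n_0}\to0 .$$
Write $z=Z_t$. Since $Z_t^{(i)}=(z-y_i)/\sqrt{1-v_i}$, the difference $d_i=Z_t^{(i)}-z$ satisfies
$$\begin{aligned}d_i&=-y_i+zv_i/2+O\big((1+|z|)\rho v_i\big),\\ d_i^2&=y_i^2+O\big((1+|z|)^2\rho v_i\big),\\ |d_i|^3&=O\big((1+|z|)^3\rho v_i\big).\end{aligned}$$
In particular, $|d_i|\le(1+|z|)/2$ for large $T$.

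For $F\in\{w,k\}$ and $j=1,2,3$, we have $|F^{(j)}(z)|\le C(1+|z|)^{-2-j}$. Taylor's theorem therefore gives
$$\sum_{i\le t}\big(F(Z_t^{(i)})-F(z)\big)=\frac{a_tF''(z)-zF'(z)}2+O\Big(\frac\rho{1+z^2}\Big).$$
Put $\mathcal L_aw=aw''-zw'+w$. Since $\sqrt{t/(t-1)}=1+1/(2t)+O(t^{-2})$ and $1/t\le\rho$, we obtain
$$\overline W_t-W_t=\frac{\sqrt{n_0}}{2t^{3/2}}\left[\mathcal L_{a_t}w(z)+O\Big(\frac\rho{1+z^2}\Big)\right], \tag{10}$$
$$\Delta_t=-\frac1{2t}\left[a_tk''(z)-zk'(z)+O\Big(\frac\rho{1+z^2}\Big)\right]. \tag{11}$$
Admissibility gives, for some $c>0$ and all $a\in[0,1]$,
$$\mathcal L_aw=a\,\mathcal Lw+(1-a)(w-zw')\ge\frac{c}{1+z^2}. \tag{12}$$
Thus $\overline W_t>W_t$ for large $T$, and Algorithm 1 is well defined.

### Step 2: the exact propensities

Condition on the scenario. Let $\mathcal G_t$ be generated by the unordered collection of its first $t$ clipped outcomes. Let $E_t$ be the event that it survives all stopping decisions up to and including time $t$. We claim that
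$$\mathbb P(E_t\mid\mathcal G_t)=W_t .$$
This holds at $t=n_0$. Suppose that it holds at $t-1$. Because $Y_t$ is independent of the past, $\mathbb P(E_{t-1}\mid\mathcal G_{t-1},Y_t)=W_{t-1}$. Given $\mathcal G_t$, the last outcome is a uniformly chosen member of the collection. Hence
$$\mathbb P(E_{t-1}\mid\mathcal G_t)=\mathbb E[W_{t-1}\mid\mathcal G_t]=\overline W_t .$$
Multiplying by the $\mathcal G_t$-measurable survival probability $W_t/\overline W_t$ proves the claim.

The conditional probability of stopping at $t>n_0$ is therefore $\overline W_t-W_t$. Exchangeability gives $\mathbb E\Delta_t=\mathbb Ek(Z_t)-\mathbb Ek(Z_{t-1})$. The stopping events are disjoint, so averaging over the scenario yields
$$\mathbb E\xi=\mathbb P(Z_n>0),\qquad \bar c=n_0+\sum_{t=n_0}^{n-1}\mathbb EW_t, \tag{13}$$
$$\mathbb E\big[(\xi-k(Z_{n_0}))^2\big]=\sum_{t=n_0+1}^n\mathbb E\left[\frac{\Delta_t^2}{\overline W_t-W_t}\right]+\mathbb E\left[\frac{(\mathbb 1[Z_n>0]-k(Z_n))^2}{W_n}\right]. \tag{14}$$

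### Step 3: the bias

By (iv), all $n$ unclipped outcomes lie within $B/4$ of $\mu(X)$, except with conditional probability at most
$$\varepsilon_T=2n\,e^{-B^2/(16\nu^2)}.$$
This tends to zero faster than every power of $T$. Outside the exceptional event, there are two possibilities.

- If $|\mu(X)|\le B/2$, no outcome is clipped.
- If $|\mu(X)|>B/2$, every clipped outcome has the sign of $\mu(X)$ and magnitude at least $B/4$. Then $|Z_t|\ge\sqrt t/5$ for large $T$.

In both cases, clipping preserves the sign of the sum. By (iii) and (iv), the standardized third and fourth moments are uniformly bounded. Proposition A.2 gives
$$\mathbb P(Z_n>0\mid X)=\Phi(\sqrt n\,\theta)+O\left(\frac1{\sqrt n\,(1+|\sqrt n\,\theta|^3)}\right)+O(\varepsilon_T).$$
Since $f$ is bounded, the middle term has expectation $O(1/n)$. The symmetry argument in (8) applies to $\Phi(u)-\mathbb 1[u>0]$. Therefore $|\mathbb E\xi-p|=O(T^{-1/2})$.

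### Step 4: a local limit

Let $F$ be continuous on $[0,1]\times\mathbb R$, with $|F(a,z)|\le C/(1+z^2)$. We claim that, uniformly in $n_0\le t\le n$ and $P\in\mathcal P^*$,
$$\sqrt t\ \mathbb EF(a_t,Z_t)=f_0\int F(1,z)\,dz+o(1). \tag{15}$$
Let $u=\sqrt t\,\theta(X)$, whose density is $f(u/\sqrt t)/\sqrt t$. Fix $K>0$.

*Scenarios with $|u|\le K$.* For large $T$, clipping occurs with probability at most $\varepsilon_T$. By Proposition A.2, $\sum_{i\le t}Y_i/(\sigma\sqrt t)-u$ converges in law to $\zeta$. By Chebyshev's inequality, $\sum_{i\le t}Y_i^2/(t\sigma^2)\to1$ in probability. Both convergences are uniform, and $\gamma/\sigma^2\to0$. Since $F$ is bounded and uniformly continuous, these scenarios contribute
$$f_0\int_{-K}^K\mathbb EF(1,u+\zeta)\,du+o(1)$$
to the left side of (15).

*Scenarios with $|u|>K$.* First consider unclipped outcomes. Let $m=\mu^2+\sigma^2+\gamma$ and $\lambda^2=t\mu^2/m$. Chebyshev's inequality gives
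$$\mathbb P\Big(\Big|\sum_{i\le t}Y_i\Big|\le\frac{t|\mu|}2\,\Big|\,X\Big)\le\frac4{\lambda^2},\qquad\mathbb P(V_t^2\ge4tm\mid X)\le\frac Ct .$$
Outside these events, $|Z_t|\ge\lambda/4$. Once $\gamma\le\sigma_-^2$, we have $\lambda^{-2}\le1/t+2/u^2$. Together with the two cases in Step 3, this gives, for the clipped outcomes of every scenario,
$$\mathbb E\big[(1+Z_t^2)^{-1}\mid X\big]\le C(u^{-2}+t^{-1})+\varepsilon_T .$$
These scenarios thus contribute $O(1/K+n_0^{-1/2}+\sqrt n\,\varepsilon_T)$. Letting $T\to\infty$ and then $K\to\infty$ proves (15).

### Step 5: cost and variance

Note that $\sqrt{n_0}=o(\log n)$ and $\sum_{t=n_0}^n1/t=(1+o(1))\log n$. By (13) and (15),
$$\bar c=\Big(f_0\int w+o(1)\Big)\sqrt{n_0}\,\log n .$$
Let $R(a,z)=(ak''-zk')^2/\mathcal L_aw$, which is continuous and compactly supported. Equations (10)–(12) give
$$\frac{\Delta_t^2}{\overline W_t-W_t}=\frac1{2\sqrt{n_0t}}\left[R(a_t,Z_t)+O\Big(\frac\rho{1+Z_t^2}\Big)\right].$$
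The function $(\mathbb 1[z>0]-k(z))^2/w(z)$ is bounded and compactly supported. By (15), the last term of (14) is thus $O(n_0^{-1/2})$. Applying (15) to the other terms gives
$$\mathbb E\big[(\xi-k(Z_{n_0}))^2\big]=\Big(f_0\int R(1,z)\,dz+o(1)\Big)\frac{\log n}{2\sqrt{n_0}} .$$
Since $k$ is bounded and $\sqrt{\bar c}=o(\log n)$, Minkowski's inequality yields
$$\sqrt{v\bar c}\le\big(f_0\sqrt{\Gamma(w,k)}+o(1)\big)\log n .$$
Step 3 and Lemma A.3 complete the proof. ∎

## Appendix F Proof of Theorem 6.1

Rescaling the outcomes changes only the fixed constants in the definition of $\mathcal Q$, so we take $\sigma=1$. Write $p(c)=\int_c^\infty f$.

**Lower bound.** Use the submodel of Appendix B.2 with $f_0=f_*(0)$. Under $f_\eta$, we have $p(0)=\alpha+\eta\Lambda$. The density is bounded below near zero, so its quantile satisfies
$$|q(\eta)|=O(\eta_0\Lambda)=o(h).$$
Hence $f_\eta\in\mathcal Q$ for large $T$. Implicit differentiation gives, uniformly in $\eta$,
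$$q'(\eta)=\frac{\int_{q(\eta)}^\infty g}{f_\eta(q(\eta))}=(1+o(1))\frac{\Lambda}{f_0}.$$
Proposition A.1 and (6) give the lower bound, since $f_0$ cancels.

**Upper bound, Stage 1.** Theorem 5.1 applies uniformly to all thresholds $c$. To estimate $p(c)$, take the median of $\lceil24\log T\rceil$ independent runs of RB-Sum, each with budget $\lfloor T/\log^3T\rfloor$. By the Chebyshev and Hoeffding inequalities, the error is at most
$$e_T=C(\log T)^{5/2}/\sqrt T,$$
except with probability at most $T^{-3}$.

Using these estimates, perform $\lceil\log_2T\rceil$ bisection steps on $[-1,1]$. If all estimates are accurate, the current interval $[l,u]$ always satisfies $p(l)\ge\alpha-e_T$ and $p(u)\le\alpha+e_T$. The final left endpoint $q_0$ thus has $|p(q_0)-\alpha|=O(e_T)$. Since $f\ge\underline f/2$ on a fixed neighborhood of $q=q(f)$, we get $|q_0-q|=O(e_T)$.

Two more estimates, at $q_0$ and $q_0+T^{-1/4}$, give a difference quotient
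$$\widehat f=f(q)+O(T^{-s/4}+e_TT^{1/4}).$$
Stage 1 uses $O(T/\log T)$ draws and fails with probability $o(T^{-2})$.

**Upper bound, Stage 2.** Spend the remaining budget on one run of RB-Sum at threshold $q_0$, obtaining $\widehat p$. Return
$$\widehat q=q_0+\frac{\widehat p-\alpha}{\max(\widehat f,\underline f/2)},$$
projected onto $[-1,1]$.

When Stage 1 succeeds, $p(q_0)-\alpha=-(q_0-q)(f(q)+O(e_T^s))$. Before projection, we therefore have
$$\widehat q-q=\frac{\widehat p-p(q_0)}{\widehat f}+o(T^{-1/2}).$$
Also, $f(q_0)/\widehat f\to1$ uniformly. Conditionally on Stage 1, Theorem 5.1 bounds the RMSE by
$$(1+o(1))\frac{b}{2(1+s)}\frac{\log T}{\sqrt T}.$$
The failure event adds $o(T^{-2})$ to the mean squared error. ∎
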